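\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\newcommand{\fC}{\mathfrak C}
\newcommand{\Call}{\mathfrak C_{\mathrm{all}}}
\newcommand{\CAR}[1]{\mathfrak C_{\mathrm{AR}(#1)}}
\newcommand{\E}{\mathbb E}
\newcommand{\sN}{\mathsf N}

\begin{document}

\title{Least Favorable Autocorrelation and the Magnitude of\\
Size-Controlling Critical Values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

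\begin{abstract}
For generic regressors, some critical value keeps an autocorrelation robust
test at its nominal level under every stationary Gaussian error process. We
determine which processes drive this critical value, how it can be computed
with a guarantee, and how large it is. For every design and sample size,
autoregressions of order $p$ attain the size of a robust $t$-test up to
$8/\lfloor p/2\rfloor$, and this rate is optimal. A dimension-free reduction
also holds for any number of restrictions and for other covariance models. It
yields a polynomial-time approximation scheme. For stationary regressors and
the usual bandwidths, the smallest valid $5\%$ critical value for $|t|$ is
asymptotically $1.96\sqrt{\log n}$. With a Bartlett bandwidth proportional to
$n$, it is of order $\log n$ for the Newey--West statistic and stays bounded
for the Eicker statistic.
\end{abstract}

\section{Introduction}

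Wald tests built on the covariance estimators of Eicker (1967), Newey and West
(1987) and Andrews (1991) are the standard tool for inference on regression
coefficients under autocorrelation. Their size can be far above the nominal
level, whether the critical value comes from the chi-square limit or from the
fixed-bandwidth theory of Kiefer and Vogelsang (2005). Preinerstorfer and
P\"otscher (2016) explain this in finite samples. P\"otscher and
Preinerstorfer (2018), henceforth PP, showed that the defect can usually be
repaired: for generic design matrices, some critical value controls size over
\emph{all} stationary Gaussian error processes. P\"otscher and Preinerstorfer
(2019) showed that the conditions for this are often also necessary.

The proof in PP is a compactness argument and gives no upper bound on the
critical value. The smallest valid critical value is the supremum of a
quantile over $n-1$ partial autocorrelations, which PP approach by local
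search. If the search misses the supremum, the value it returns is too small
and the test is not valid. Their computations, for $n=100$, show three
patterns. The critical values are several times the conventional ones. They
change little once the autoregressive order is moderately large. And they tend
to be smaller for Eicker's statistic than for that of Newey and West.

This leaves open which error processes are least favorable, whether a valid
and nearly smallest critical value can be found without a search that is
exponential in $n$, and how much power the correction costs. We give the
following answers.

\begin{enumerate}
\item \emph{Structure.} A bounded number of cycles is almost least favorable.
For a single restriction, sums of $K$ cycles, and hence autoregressions of
order $2K$, attain the size up to $8/K$. The bound does not depend on the
sample size, the regressors, the kernel, the bandwidth or the critical value,
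and its order cannot be improved. A bound depending only on the accuracy and
on the number of restrictions holds for every linear hypothesis. Both results
extend to heteroskedasticity, clustering and spatial correlation
(Theorem~\ref{sparse}).

\item \emph{Computation.} For fixed accuracy $\varepsilon$ and a fixed number
of restrictions, a deterministic polynomial-time algorithm returns a critical
value that is valid at level $\alpha$ and is at most $1+\varepsilon$ times the
smallest one valid at level $\alpha-\varepsilon$ (Theorem~\ref{algo}).

\item \emph{Magnitude.} Let the stochastic regressors be a realization of a
stationary linear process. For bandwidths $M\to\infty$ with $M=o(n/\log n)$,
the smallest valid critical value for $|t|$ is asymptotically the normal one
multiplied by $\sqrt{\log n}$. We also find the exact constant for each
autoregressive order (Theorem~\ref{loglaw}). At $M\asymp n/\log n$ the two
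statistics separate: a larger Bartlett bandwidth raises the order of the
critical value for Newey--West and lowers it for Eicker
(Theorem~\ref{bandwidth}). Among these size-corrected tests, only Eicker's
with $M\asymp n$ gives confidence intervals of length $n^{-1/2}$.
\end{enumerate}

The closest precursor of the first result is the theorem of Bakirov and
Sz\'ekely (2006), brought to econometrics by Ibragimov and M\"uller (2010). It
finds the least favorable variances for the one-sample $t$-statistic by using
the permutation symmetry of that problem. M\"uller and Watson (2022) build on
it to give sufficient conditions for size control over mixtures of covariance
matrices. From this work we take the idea of expressing the rejection
probability through the eigenvalues of a quadratic form with one positive
direction. Our sampling steps adapt Maurey's argument (Pisier, 1981) and
leverage sampling (Spielman and Srivastava, 2011). De et al.\ (2024) obtain a
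dimension-free sparsification of a different object, the supremum of a
Gaussian process.

Maximization over nuisance parameters also underlies Dufour (2006) and the
heteroskedasticity robust tests of P\"otscher and Preinerstorfer (2025). Zhao
(2026) certifies simulated critical values under smoothness conditions on the
nuisance family. We know of no earlier guarantee with a running time
polynomial in $n$ for the problem of PP. The factor $\log n$ comes from the
classical law for the largest periodogram ordinate (An, Chen and Hannan,
1983). The work here lies in passing from single frequencies to all spectral
densities, with the exact constant.

The results have two main limitations. The algorithm shows that the problem is
polynomial, but its exponent is too large for routine use. And
Section~\ref{magnitude} treats a single restriction, with exact constants only
for $\alpha\le0.083$ and $M=o(n/\log n)$.

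Section~\ref{frame} fixes the setting. Section~\ref{finite} contains the
finite-sample results and Section~\ref{magnitude} the results on magnitude and
power. All proofs are in Appendices~\ref{appA}--\ref{appC}.

\section{Framework}\label{frame}

Let $\mathbf Y=X\beta+\mathbf U$, where $X$ is a nonrandom $n\times k$ matrix
of rank $k<n$. The error $\mathbf U$ has law $P_\Sigma=N(0,\Sigma)$, with
$\Sigma$ in a set $\fC$ called the covariance model. The null hypothesis is
$R\beta=r$, where $R$ is $q\times k$ of rank $q$. Put $A=X(X'X)^{-1}R'$ and
let $\hat u=\hat u(y)$ be the least squares residual. We consider
\[
T(y)=(A'y-r)'\hat\Omega(y)^{-1}(A'y-r),
\]
with $T(y)=0$ if $\hat\Omega(y)$ is singular.

\begin{assumption}\label{quad}
$\hat\Omega(y)=L(\hat u)L(\hat u)'$ for some $N$ and some linear map
$L:\mathbb R^n\to\mathbb R^{q\times N}$, and $\det\hat\Omega$ is not
identically zero.
\end{assumption}

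Let $W=(w(s-t,n))_{s,t}$ be a symmetric nonnegative definite Toeplitz matrix
with unit diagonal. Write $u^{(s)}=(u_{t+s})_{t=1}^n$, where $u_t=0$ outside
$\{1,\dots,n\}$. The two statistics of PP are the Newey--West type statistic
$T_w$ and the weighted Eicker statistic $T_E$. They use, respectively,
\[
\hat\Omega_w=A'\diag(\hat u)W\diag(\hat u)A,\qquad
\hat\Omega_E=\frac1n\sum_{|s|<n}A'\diag(\hat u^{(s)})W\diag(\hat u^{(s)})A .
\]
Both have the factorization required in Assumption~\ref{quad}. So do the usual
heteroskedasticity robust and one-way cluster robust estimators, and spatial
estimators with nonnegative definite weights.

Under the null hypothesis $T(\mathbf Y)$ depends only on $\mathbf U$, so we
set $\beta=0$ and $r=0$ when discussing size. For $c>0$ put
\[
\mathcal R_c=\{y:\ y'A\adj(\hat\Omega(y))A'y>c\det\hat\Omega(y)\},
\]
where the adjugate of a scalar is $1$. This set is open and contains
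$\{T>c\}$. Under Assumption~\ref{quad} it differs from $\{T\ge c\}$ by a
Lebesgue null set. [Indeed, $\hat\Omega$ is nonsingular for almost every
residual, and $T$ is then a nonconstant quadratic function of the fitted
value.] The size and the smallest size-controlling critical value are
\[
S(c,\fC)=\sup_{\Sigma\in\fC}P_\Sigma(\mathcal R_c),\qquad
C(\alpha,\fC)=\inf\{c>0:S(c,\fC)\le\alpha\},
\]
with $\inf\emptyset=\infty$. We use these definitions also for models that
contain singular matrices. Since $\mathcal R_c$ is open, the portmanteau
theorem gives
\begin{equation}\label{port}
S(c,\fC')\le S(c,\fC)\quad\text{whenever $\fC'$ lies in the closure of $\fC$.}
\end{equation}

Let $\Call$ consist of the covariance matrices of all stationary processes
with a nonzero spectral density. These are exactly the positive definite
Toeplitz matrices (PP, Remark 3.1). Let $\CAR p$ be the subset arising from
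stationary autoregressions of order at most $p$. Theorems 3.2, 3.8 and 3.9 of
PP say that $C(\alpha,\Call)<\infty$ for $T_w$ and $T_E$ and generic $X$.

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$
for the Frobenius norm. The symbols $'$, $^*$ and $\circ$ denote the
transpose, the conjugate transpose and the entrywise product. The imaginary
unit is $\iota$, and $e_\omega=(e^{\iota\omega t})_{t=1}^n$. The standard
normal distribution function and density are $\Phi$ and $\varphi$.

\section{Least favorable covariance structures: Finite-sample results}
\label{finite}

\subsection{General covariance models}

\begin{definition}
Let $\mathcal E$ be a set of nonnegative definite $n\times n$ matrices. The
model $\fC$ \emph{generated} by $\mathcal E$ consists of those finite
nonnegative combinations of elements of $\mathcal E$ that are positive
definite. We assume that it is nonempty. By $\fC_K$ we denote the set of all
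nonnegative combinations, singular or not, of at most $K$ elements of
$\mathcal E$.
\end{definition}

\begin{example}\label{models}
(i) $\Call$ is generated by the \emph{cycles}
$\re(e_\omega e_\omega^*)=(\cos\omega(s-t))_{s,t}$, $0\le\omega\le\pi$.
Indeed, a stationary correlation matrix is an average of cycles, and the
convex hull of this compact set is closed. (ii) Arbitrary heteroskedasticity
is generated by the diagonal matrices of rank one. (iii) Arbitrary dependence
within clusters is generated by the matrices $vv'$ with $v$ supported in one
cluster. (iv) Stationary random fields observed at given sites are generated
by plane waves.
\end{example}

Representing a member of $\Call$ exactly takes at least $n/2$ cycles. The next
theorem shows that far fewer are needed to reproduce its rejection
probability.

\begin{theorem}\label{sparse}
Let Assumption~\ref{quad} hold and let $\fC$ be generated by $\mathcal E$.
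\begin{enumerate}
\item If $q=1$, then for all $c>0$ and $K\ge1$
\[
0\le S(c,\fC)-S(c,\fC_K)\le\frac8K .
\]
\item For all $q\ge1$ and $\varepsilon>0$ there is an integer
$K=K(q,\varepsilon)$, depending on nothing else, such that for all $c>0$
\[
S((1+\varepsilon)c,\fC)-\varepsilon\le S(c,\fC_K)\le S(c,\fC).
\]
\end{enumerate}
\end{theorem}

No condition on leverage, on the number of regressors or on the conditioning
of $\hat\Omega$ is needed. In Example~\ref{models}(ii), for instance, the size
of a heteroskedasticity robust $t$-test is attained up to $8/K$ with only $K$
nonzero error variances.

\subsection{Stationary errors and computation}

\begin{corollary}\label{AR}
Let Assumption~\ref{quad} hold. If $q=1$ and $p\ge2$, then for all $c>0$
\[
0\le S(c,\Call)-S(c,\CAR p)\le\frac8{\lfloor p/2\rfloor}.
\]
For any $q$, any $0<\varepsilon<\alpha<1$ and any $p\ge2K(q,\varepsilon)$,
\[
C(\alpha,\CAR p)\le C(\alpha,\Call)\le(1+\varepsilon)\,
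C(\alpha-\varepsilon,\CAR p).
\]
\end{corollary}

Thus the stabilization in $p$ observed in Section 4.2 of PP occurs for every
design, at a rate that does not deteriorate with $n$. Remark~\ref{sharp} shows
that the rate $1/p$ is optimal.

\begin{theorem}\label{algo}
Fix $q$ and a rational $\varepsilon\in(0,1)$. There is a deterministic
algorithm with the following property. Given rational $X$, $R$, $W$ and
$\alpha\in(\varepsilon,1)$, and a statistic $T\in\{T_w,T_E\}$ satisfying
Assumption~\ref{quad}, it returns $\hat C\in\mathbb Q\cup\{\infty\}$ with
\[
C(\alpha,\Call)\le\hat C\le(1+\varepsilon)\,C(\alpha-\varepsilon,\Call).
\]
If $\hat C$ is finite, then $S(\hat C,\Call)\le\alpha$. The number of bit
operations is bounded by a polynomial in the length of the input. For $q=1$
the degree of this polynomial is $O(1/\varepsilon)$.
\end{theorem}

\section{The magnitude of size-controlling critical values}\label{magnitude}

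We now let $n\to\infty$ and draw the design at random. Size is still computed
given $X$, as in PP. Hence $S$ and $C$ are functions of $X$, and convergence
in probability refers to the law of $X$.

\begin{assumption}\label{design}
$q=1$, $X=(F,\tilde X)$ and $R=(0,\tilde R)$ with a fixed $\tilde R\ne0$. The
columns of $F$ are $(t^j)_{t=1}^n$ for $0\le j<k_F$, where $k_F\ge0$ is fixed.
The $t$-th row of $\tilde X$ is the transpose of
$\sum_{j\in\mathbb Z}\Theta_j\boldsymbol\epsilon_{t-j}$. The vectors
$\boldsymbol\epsilon_t$ are i.i.d., with independent sub-Gaussian coordinates
of mean zero and variance one. The real matrices $\Theta_j$ are the Fourier
coefficients of a continuous periodic function that has full row rank at every
frequency.
\end{assumption}

This includes all centered stationary Gaussian regressors with a continuous
positive definite spectral density matrix, together with an intercept or a
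polynomial trend if desired.

\subsection{Exact constants for the usual bandwidths}

Let $z_\alpha$ and $t_{d-1,\alpha}$ be the two-sided normal and Student
critical values at level $\alpha$. Put $b_0(\alpha)=0$ and
\[
b_d(\alpha)=\frac{d\,t_{d-1,\alpha}^2}{t_{d-1,\alpha}^2+d-1},\qquad d\ge2 .
\]
This is the upper $\alpha$-quantile of
$(\sum_{i\le d}\xi_i)^2/\sum_{i\le d}\xi_i^2$ for independent standard normal
$\xi_i$, and it tends to $z_\alpha^2$ as $d\to\infty$.

\begin{theorem}\label{loglaw}
Let Assumption~\ref{design} hold and let $T$ be $T_w$ or $T_E$. Suppose that
\begin{equation}\label{weights}
w(h,n)\to1\ \text{ for every }h,\qquad\|W\|=o(n/\log n).
\end{equation}
Let $0<\alpha\le2\Phi(-\sqrt3)=0.083\ldots$. Then, in probability:
\begin{enumerate}
\item $C(\alpha,\Call)/\log n\to z_\alpha^2$.
\item $C(\alpha,\CAR p)/\log n\to b_{2\lfloor p/2\rfloor}(\alpha)$ for every
fixed $p\ge0$.
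\item $S(c_n,\CAR2)\to1$ for every positive sequence $c_n=o(\log n)$.
\end{enumerate}
\end{theorem}

Condition \eqref{weights} holds for the Bartlett, Parzen and quadratic
spectral kernels whenever the bandwidth tends to infinity and is
$o(n/\log n)$. The limits depend neither on the kernel nor on the law of the
regressors. At the $5\%$ level, the critical value for $|t|=\sqrt T$ divided
by $\sqrt{\log n}$ has the following limits.
\begin{center}
\begin{tabular}{l|ccccc}
error model & AR(1) & AR(2), AR(3) & AR(4), AR(5) & AR(10) & all stationary\\
\hline
limit & 0 & 1.41 & 1.76 & 1.90 & 1.96
\end{tabular}
\end{center}
The worst case is explicit. An error cycle placed at a high peak of the
standardized periodogram of the regressor gives
$t\approx\sqrt{2\log n}\cos\vartheta$, with a uniform phase $\vartheta$.
Placing cycles at many such peaks gives $t\approx\sqrt{\log n}\,N(0,1)$. The
main point of the theorem is that no spectral density is worse.

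\begin{remark}\label{sharp}
\emph{(Optimality of the rate in Theorem~\ref{sparse} and
Corollary~\ref{AR})} Let $\alpha=0.05$ and $z=z_\alpha$, so that $z^2>3$. The
expansion $t_{d-1,\alpha}=z+(z^3+z)/(4d)+O(d^{-2})$ gives
$b_d=z^2-z^2(z^2-3)/(2d)+O(d^{-2})$. Fix a large $K$ and put
$c=(b_{2K}+z^2)/2$. Then $b_{2K}<c<z_{\alpha'}^2$ for $\alpha'=\alpha+c_0/K$,
where $c_0>0$ is an absolute constant. By Theorem~\ref{loglaw}, with
probability tending to one, $S(c\log n,\CAR{2K+1})\le\alpha$ while
$S(c\log n,\Call)>\alpha+c_0/K$.
\end{remark}

\begin{remark}
\emph{(Conditional and unconditional size)} By Part 3, the size of the
conventional test of a slope coefficient tends to one. The least favorable
spectral density depends on the realized regressors, as the notion of size in
PP permits. There is thus no conflict with results in which the rejection
probability is averaged over random regressors, such as those of Ding et al.\
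(2026).
\end{remark}

\subsection{Large bandwidths}

The computations in PP use one stochastic regressor, a linear trend, and
Bartlett weights with bandwidth $n/10$. The next theorem covers this
specification. We write $\xi_n\asymp_P\rho_n$ if $\xi_n/\rho_n$ and its
reciprocal are bounded in probability.

\begin{theorem}\label{bandwidth}
Let Assumption~\ref{design} hold, with $\tilde X$ a single Gaussian regressor.
Let $w(h,n)=\max(1-|h|/M,0)$ for integers $M=M_n\le n$ with $M\to\infty$. Then
for every $\alpha\in(0,1)$
\[
C(\alpha,\Call)\asymp_P
\begin{cases}
\bigl(1+\frac Mn\log n\bigr)\log n&\text{for }T_w,\\[4pt]
\bigl(1+\frac Mn\log n\bigr)^{-1}\log n&\text{for }T_E .
\end{cases}
\]
The same holds for $C(\alpha,\CAR p)$ with any $p\ge2$.
\end{theorem}

The reason for the difference is as follows. At a peak of the regressor's
periodogram, Eicker's variance estimate contains the peak itself, with a
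weight of order $M/n$. In the Newey--West estimate the peak is removed,
because the scores sum to zero. What remains is essentially a weighted average
of the neighboring ordinates, and among $n$ frequencies there is a peak whose
neighbors are all unusually small.

\subsection{Comments on power}

\begin{corollary}\label{power}
Under the assumptions of Theorem~\ref{loglaw} or Theorem~\ref{bandwidth}, let
$\rho_n$ be the order of $C(\alpha,\Call)$ given there. Let the errors be
independent of $X$, stationary and Gaussian, with a fixed spectral density
that is bounded and bounded away from zero. Consider the test with critical
value $C(\alpha,\Call)$. The associated confidence interval for $R\beta$ has
length $\asymp_P\sqrt{\rho_n/n}$. Along $R\beta-r=\Delta_n$, the power tends
to one if $n\Delta_n^2/\rho_n\to\infty$, and to zero if
$(1+n\Delta_n^2)/\rho_n\to0$.
\end{corollary}

In these settings the size-corrected Newey--West test has limiting power zero
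against all alternatives at distance $O(n^{-1/2})$, whatever the bandwidth.
With $M\asymp n$ its confidence interval has length of order $\log n/\sqrt n$,
while that of the size-corrected Eicker test has length of order $1/\sqrt n$.

\appendix

\section{Appendix: Proofs for Section \ref{finite}}\label{appA}

The inequality $S(c,\fC_K)\le S(c,\fC)$ follows from \eqref{port}. For the
other inequalities in Theorem~\ref{sparse}, fix
$\Sigma=\sum_{j=1}^J\Sigma_j\in\fC$, where each $\Sigma_j$ is a positive
multiple of an element of $\mathcal E$.

\medskip\noindent\textbf{Proof of Theorem \ref{sparse}, Part 1:}
We have $\mathcal R_c=\{Q>0\}$ for the quadratic form
$Q(y)=(A'y)^2-c\hat\Omega(y)$. This form is positive at $y=A$, nonpositive on
the hyperplane $A^\perp$, and negative at some residual vector. Diagonalize
$Q$ and $\Sigma$ simultaneously and multiply $Q$ by a positive constant. This
gives linear maps $Y$ (scalar) and $Z$ (vector) with $Q=Y^2-\|Z\|^2$ such
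that, under $P_\Sigma$, they are independent, $Y\sim N(0,1)$, and
$Z\sim N(0,\Lambda)$ with $\Lambda=\diag(\lambda_i)$ positive definite.

For $\tau\in[0,\infty)^J$ let $\Sigma(\tau)=\sum_j\tau_j\Sigma_j$. Under
$P_{\Sigma(\tau)}$ write
\[
\operatorname{Var}(Y)=\sum_j\tau_js_j,\qquad
\operatorname{Cov}(Z,Y)=\varrho(\tau)=\sum_j\tau_j\varrho_j,\qquad
\operatorname{Var}(Z)=\Lambda(\tau)=\sum_j\tau_j\Lambda_j .
\]
At $\tau=\mathbf 1=(1,\dots,1)$ these equal $1$, $0$ and $\Lambda$. We discard
the indices with $s_j=0$ and $\Lambda_j=0$, which do not affect $(Y,Z)$.

\emph{Step 1: Convexity.} For nonnegative definite $\Lambda_0$, let
$\Psi(\Lambda_0)=\Pr(\xi_0^2>\xi'\Lambda_0\xi)$, where $(\xi_0,\xi)$ is
standard normal. The formula of Craig (1991) states that
$\Pr(|\xi_0|>x)=\frac2\pi\int_0^{\pi/2}e^{-x^2/(2\sin^2\theta)}d\theta$ for
$x\ge0$. Hence
\[
\Psi(\Lambda_0)=\frac2\pi\int_0^{\pi/2}
\det(I+\Lambda_0/\sin^2\theta)^{-1/2}\,d\theta .
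\]
As $\log\det$ is concave, $\Psi$ is convex. Differentiation shows that
$H=-\nabla\Psi(\Lambda)$ is positive definite. Put $h=\tr(H\Lambda)$. With
expectations under $P_\Sigma$, we have
$\Psi(x\Lambda)=\E\,2\Phi(-\sqrt x\|Z\|)$. Differentiating at $x=1$ gives
\begin{equation}\label{Psih}
P_\Sigma(\mathcal R_c)=\Psi(\Lambda)=\E\,2\Phi(-\|Z\|),\qquad
h=\E\,\|Z\|\varphi(\|Z\|).
\end{equation}

\emph{Step 2: The effect of correlation.} Suppose that
\begin{equation}\label{three}
\sum_j\tau_js_j=1,\qquad\tr(H\Lambda(\tau))=h,\qquad
\|\varrho(\tau)\|^2\le\delta<1 .
\end{equation}
Under $P_{\Sigma(\tau)}$ represent $(Y,Z)$ as $(y'\xi,N_0\xi)$ with $\xi$
standard normal. Then $\|y\|=1$, $N_0y=\varrho(\tau)$ and
$N_0N_0'=\Lambda(\tau)$. The largest eigenvalue of $yy'-N_0'N_0$ is at least
$1-\|N_0y\|^2\ge1-\delta$. Each of its other ordered eigenvalues is at least
the corresponding eigenvalue of $-N_0'N_0$. Therefore, using the tangent
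inequality for $\Psi$ at $\Lambda$,
\[
P_{\Sigma(\tau)}(\mathcal R_c)\ge
\Psi\Bigl(\frac{\Lambda(\tau)}{1-\delta}\Bigr)
\ge\Psi(\Lambda)-\frac{\delta h}{1-\delta}.
\]
Multiply by $1-\delta$ and use that the left-hand side is nonnegative. This
gives
\begin{equation}\label{loss}
P_{\Sigma(\tau)}(\mathcal R_c)\ge\Psi(\Lambda)-\delta(\Psi(\Lambda)+h).
\end{equation}

\emph{Step 3: A sparse solution of \eqref{three}.} Let $d$ be the number of
$\lambda_i>1$ and let $t$ be the sum of the other $\lambda_i$. Split
$\varrho_j=(\varrho_j^+,\varrho_j^-)$ accordingly, with
$\varrho_j^+\in\mathbb R^d$. Let $\Lambda_j^-$ be the block of $\Lambda_j$
that belongs to $\varrho_j^-$. Two applications of the Cauchy--Schwarz
inequality give
$\sum_j\|\varrho_j^-\|\le\sum_j(s_j\tr\Lambda_j^-)^{1/2}\le\sqrt t$.

Let $\mathcal P$ be the set of $\tau\ge0$ at which the linear map
\[
\tau\mapsto\sum_j\tau_j\bigl(s_j,\ \tr(H\Lambda_j),\ \|\varrho_j^-\|,\
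\varrho_j^+\bigr)\in\mathbb R^{d+3}
\]
takes the same value as at $\mathbf 1$. Since $s_j+\tr(H\Lambda_j)>0$, the set
$\mathcal P$ is a bounded polytope. Its vertices have at most $d+3$ nonzero
coordinates. On $\mathcal P$ the two equalities in \eqref{three} hold,
$\sum_j\tau_j\varrho_j^+=0$, and $\|\varrho(\tau)\|\le\sqrt t$.

Write $\mathbf 1$ as the mean of a random vertex, and let $\tau$ be the
average of $m$ independent copies of that vertex. Then $\tau\in\mathcal P$ has
at most $m(d+3)$ nonzero coordinates. Since $\varrho(\mathbf 1)=0$, we have
$\E\|\varrho(\tau)\|^2\le t/m$. Now put
\[
m=\lfloor K/(d+3)\rfloor,\qquad\delta=(d+3)\max(2t,1)/K .
\]
If $\delta<1$, then $m\ge K/(2(d+3))$ and $t/m\le\delta$. Some realization of
$\tau$ therefore satisfies \eqref{three}, and \eqref{loss} gives
\begin{equation}\label{loss2}
S(c,\fC_K)\ge\Psi(\Lambda)-\delta(\Psi(\Lambda)+h).
\end{equation}
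If $\delta\ge1$, then \eqref{loss2} is trivial.

\emph{Step 4: The constant.} We claim that
$2\Phi(-x)+x\varphi(x)\le e^{-3x^2/8}$ for $x\ge0$. The right-hand side minus
the left-hand side vanishes at $0$ and at $\infty$, and has derivative
\[
xe^{-3x^2/8}\bigl[(2\pi)^{-1/2}(x+1/x)e^{-x^2/8}-3/4\bigr].
\]
The bracket decreases from $+\infty$ to $-3/4$, because $x^4-3x^2+4>0$. So the
difference first rises and then falls, which proves the claim. By
\eqref{Psih}, and since $1+3\lambda/4\ge(7/4)^{\min(\lambda,1)}$,
\[
\Psi(\Lambda)+h\le\prod_i(1+3\lambda_i/4)^{-1/2}\le(7/4)^{-(d+t)/2}.
\]
Finally, $(d+3)(7/4)^{-d/2}\le3.03$ for integers $d\ge0$, and
$\max(2t,1)(7/4)^{-t/2}\le2.63$ for $t\ge0$. Hence
$\delta(\Psi(\Lambda)+h)\le8/K$. Take the supremum over $\Sigma$ in
\eqref{loss2}. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{sparse}, Part 2:}
We use two facts about a nonzero polynomial $P$ of degree at most $D$ in any
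number of independent standard normal variables. With $c_D$ depending only on
$D$,
\begin{equation}\label{poly}
\E P^2\le c_D(\E|P|)^2,\qquad
\Pr(|P|\le\eta\E|P|)\le c_D\eta^{1/D}\quad(\eta>0).
\end{equation}
The first is a consequence of hypercontractivity (Janson, 1997, Chapter 5).
The second is due to Carbery and Wright (2001).

\emph{Step 1: Reduction to boundedly many linear forms.} Choose $\nu$ such
that $\chi^2_\nu/\nu$ lies between $(1+\varepsilon)^{-1/2}$ and
$(1+\varepsilon)^{1/2}$ with probability at least $1-\varepsilon/3$. Let $G$
be an $N\times(\nu+q-1)$ matrix of independent standard normal variables.
Define $\tilde T(y,G)$ in the same way as $T(y)$, with $\hat\Omega$ replaced
by $L(\hat u)GG'L(\hat u)'/\nu$.

If $\mathbf W$ is a $q\times q$ Wishart matrix with nonsingular scale matrix
$\Omega$ and $\nu+q-1$ degrees of freedom, then
$v'\Omega^{-1}v/v'\mathbf W^{-1}v\sim\chi^2_\nu$ for $v\ne0$ (Muirhead, 1982,
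Theorem 3.2.12). It follows that, for every $y$,
\begin{equation}\label{wishart}
\tilde T(y,G)\ \text{ has the law of }\ \nu T(y)/\chi^2_\nu .
\end{equation}
[If $\hat\Omega(y)$ is singular or $A'y=0$, both sides are zero.] The
statistic $\tilde T$ is a function of
$\mathcal J_Gy=(A'y,L(\hat u)G)\in\mathbb R^D$, where $D=q(\nu+q)$. The
entries of the matrix $\mathcal J_G$ are affine in $G$.

\emph{Step 2: One sparse matrix for most $G$.} Put
$\Xi_j=\mathcal J_G\Sigma_j\mathcal J_G'$ and $\Xi=\sum_j\Xi_j$. Let $d\ge1$
be the maximal rank of $\Xi$ over all $G$. Let $\sigma_d(\cdot)$ denote the
sum of the principal minors of order $d$, and define
\[
P(G)=\sigma_d(\Xi),\qquad
P_j(G)=\frac{\partial}{\partial x}\sigma_d(\Xi+x\Xi_j)\Big|_{x=0}.
\]
These are polynomials of degree at most $2D$, and $P>0$ almost surely. The
range of $\Xi_j$ lies in that of $\Xi$. So wherever $P>0$ we have
$P_j=P\tr(\Xi^+\Xi_j)\ge0$ and $\sum_jP_j=dP$, with $\Xi^+$ the Moore--Penrose
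inverse. Hence the numbers $\pi_j=\E P_j/(d\,\E P)$ are probabilities. If
$\pi_j=0$, then $\Xi_j=0$ almost surely, and we omit that index.

Draw $j_1,\dots,j_K$ from $\pi$, independently of each other and of $G$. Put
$\check\Sigma=K^{-1}\sum_l\Sigma_{j_l}/\pi_{j_l}\in\fC_K$ and
$\check\Xi=\mathcal J_G\check\Sigma\mathcal J_G'$. Given $G$, the matrix
$H=(\Xi^+)^{1/2}(\check\Xi-\Xi)(\Xi^+)^{1/2}$ is an average of $K$ independent
centered terms. The Frobenius norm of a nonnegative definite matrix is at most
its trace. Together with \eqref{poly} this gives
\[
\E(\|H\|_F^2\mid G)\le\frac1{KP^2}\sum_j\frac{P_j^2}{\pi_j},\qquad
\E\sum_j\frac{P_j^2}{\pi_j}\le c_{2D}D^2(\E P)^2 .
\]
The total variation distance between $N(0,\check\Xi)$ and $N(0,\Xi)$ is at
most $2\|H\|_F$. [This is trivial if $\|H\|_F>1/2$. Otherwise the
Kullback--Leibler divergence is at most $\|H\|_F^2/2$, and Pinsker's
inequality applies.] Separating the event $\{P\le\eta\E P\}$, we see that the
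expected distance is at most
\[
c_{2D}\,\eta^{1/(2D)}+2D\sqrt{c_{2D}}/(\eta\sqrt K).
\]
Choose first $\eta$ and then $K$, both depending only on $(q,\varepsilon)$, to
make this at most $\varepsilon/3$. Fix a realization of $\check\Sigma$ for
which the distance, averaged over $G$, is at most $\varepsilon/3$.

\emph{Step 3: Conclusion.} Let $u\sim P_\Sigma$ and
$\check u\sim P_{\check\Sigma}$ be independent of $G$, and put
$c'=(1+\varepsilon)^{1/2}c$. Apply \eqref{wishart}, then Step 2, and then
\eqref{wishart} again:
\begin{align*}
P_\Sigma(\mathcal R_{(1+\varepsilon)c})&=\Pr(T(u)>(1+\varepsilon)c)
\le\Pr(\tilde T(u,G)>c')+\varepsilon/3\\
&\le\Pr(\tilde T(\check u,G)>c')+2\varepsilon/3
\le\Pr(T(\check u)>c)+\varepsilon\le S(c,\fC_K)+\varepsilon .\quad\blacksquare
\end{align*}

\noindent
From now on $\fC_K$ denotes the set of nonnegative combinations of at most $K$
cycles.

\medskip\noindent\textbf{Proof of Corollary \ref{AR}:}
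By Theorem~\ref{sparse} it suffices to show that
\begin{equation}\label{KAR}
S(c,\fC_K)\le S(c,\CAR{2K}).
\end{equation}
A nonzero member of $\fC_K$ has a spectral measure $\mu$ with $d\le2K$ atoms
on the circle. Add $\eta>0$ times Lebesgue measure to $\mu$. Let $\mu_\eta$ be
the spectral measure of the Yule--Walker autoregression of order $d$, which
matches the resulting autocovariances at lags $0,\dots,d$.

Any weak limit point of $\mu_\eta$ as $\eta\to0$ has the same autocovariances
as $\mu$ at these lags. It therefore integrates $|P|^2$ to zero, where $P$ is
a polynomial of degree $d$ whose zeros are the atoms. So it is carried by the
atoms. Its masses solve the same Vandermonde system as those of $\mu$, and so
it equals $\mu$. Thus $\fC_K$ lies in the closure of $\CAR{2K}$, and
\eqref{port} gives \eqref{KAR}. $\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{algo}:}
Put $\eta=\varepsilon/3$ and $K=K(q,\eta)$, taking $K=\lceil8/\eta\rceil$ if
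$q=1$. For $\sigma,\tau\in\mathbb R^K$ and $\xi\in\mathbb R^{2K}$ define
\[
u_t(\sigma,\tau,\xi)=\re\sum_{l=1}^K\sigma_l(1+\iota\tau_l)^{n+t}
(1-\iota\tau_l)^{n-t}(\xi_{2l-1}+\iota\xi_{2l}),\qquad1\le t\le n .
\]
For standard normal $\xi$ this is a sum of cycles at the frequencies
$2\arctan\tau_l$. The resulting covariance matrices are dense in $\fC_K$. By
\eqref{port},
$S(c,\fC_K)=\sup_{\sigma,\tau}\Pr(u(\sigma,\tau,\xi)\in\mathcal R_c)$.

The event in this supremum is the positivity set of a polynomial of degree at
most $2q$ in $\xi$. Choose a finite set $\mathcal G\subset\mathbb Q$ whose
empirical distribution function is uniformly within $\eta/(4qK)$ of $\Phi$.
Replace the coordinates of $\xi$, one at a time, by uniform draws from
$\mathcal G$. Each section of the event has at most $2q$ boundary points, so
each replacement changes the probability by at most $\eta/(2K)$. Let
$\hat S(c)$ be the maximum over $(\sigma,\tau)$ of the fraction of
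$\xi\in\mathcal G^{2K}$ with $u(\sigma,\tau,\xi)\in\mathcal R_c$. Then
$\hat S$ is nonincreasing and $|\hat S(c)-S(c,\fC_K)|\le\eta$.
Theorem~\ref{sparse} gives
\begin{equation}\label{sandwich}
S((1+\eta)c,\Call)-2\eta\le\hat S(c)\le S(c,\Call)+\eta .
\end{equation}
Let $c^*=\sup\{c>0:\hat S(c)>\alpha-2\eta\}$. It is positive, because
$S(c,\Call)\to1$ as $c\to0$. By \eqref{sandwich},
$c^*\le C(\alpha-\varepsilon,\Call)$, and every number larger than
$(1+\eta)c^*$ controls size at level $\alpha$. As
$(1+\eta)^2\le1+\varepsilon$, any rational
$\hat C\in((1+\eta)c^*,(1+\eta)^2c^*]$ has the required properties. If
$c^*=\infty$, we return $\infty$.

It remains to locate $c^*$. We use the following result of Renegar (1992).
Suppose a formula in one free real variable has a single block of $m$
existential variables, followed by a Boolean function of the signs of $s$
integer polynomials of degree at most $D$ and bit length at most $b$. Then an
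equivalent quantifier-free formula can be computed with
$b^{O(1)}(sD)^{O(m)}$ bit operations and evaluations of the Boolean function.

After clearing denominators, the statement $\hat S(c)>\alpha-2\eta$ has this
form, with $m=2K$, $D=O(qn)$ and $s=|\mathcal G|^{2K}$. The number $s$ depends
only on $(q,\varepsilon)$. The polynomials have $(qn)^{O(K)}$ coefficients of
polynomial bit length, and can be expanded within the same time bound.
Isolating the real roots of the resulting univariate polynomials decides
whether $c^*=\infty$, and otherwise locates $c^*$ to any fixed relative
precision. The total time is polynomial. For $q=1$ its degree is
$O(K)=O(1/\varepsilon)$. $\blacksquare$

\section{Appendix: Auxiliary results for Section \ref{magnitude}}\label{appB}

Assumption~\ref{design} is maintained and $n$ is large. The symbols $\lesssim$
and $\gtrsim$ hide constants that do not depend on $n$ or on any frequency.

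Let $\Pi$ be the orthogonal projection onto $\operatorname{span}(F)^\perp$,
and let $G_0$ be the covariance matrix of a row of $\tilde X$. Put
\[
a=nA=\Pi\tilde X(\tilde X'\Pi\tilde X/n)^{-1}\tilde R',\qquad
x=\tilde XG_0^{-1}\tilde R' .
\]
Then $x_t=\sum_j\psi_j'\boldsymbol\epsilon_{t-j}$, where the transfer function
$\psi(\omega)\sim\sum_j\psi_je^{\iota j\omega}$ is continuous and nowhere
zero. The covariance matrix $V$ of $x$ is the Toeplitz matrix with the
positive, even and continuous symbol $f=\|\psi\|^2$.

We use the Hanson--Wright inequality (Rudelson and Vershynin, 2013) in the
following form. For a Hermitian nonnegative definite $H$ and $s>0$, with
probability at least $1-2e^{-s}$,
\begin{equation}\label{HW}
|x'Hx-\E x'Hx|\lesssim(s\|H\|\tr H)^{1/2}+s\|H\| .
\end{equation}
The same holds for any fixed linear combination of the columns of $\tilde X$.
In particular $\tilde X'\tilde X/n=G_0+O_P(n^{-1/2})$ and
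$\|(I-\Pi)\tilde X\|=O_P(1)$. Therefore
\begin{equation}\label{ax}
\|a-x\|=O_P(1).
\end{equation}

For real $v$ and complex $u$ put $\|u\|_W^2=u^*Wu$ and
\[
\sN(v,u)^2=\|v\circ u\|_W^2\quad\text{for }T_w,\qquad
\sN(v,u)^2=\frac1n\sum_s\|v\circ u^{(s)}\|_W^2\quad\text{for }T_E .
\]
In both cases $\sN$ is a seminorm in each argument. The form $\sN^2$ has trace
$\|u\|^2$ as a form in $v$ and trace $\|v\|^2$ as a form in $u$. Moreover,
\begin{equation}\label{Nbound}
\sN(v,u)^2\le\|W\|\min\bigl(\|v\|^2\|u\|_\infty^2,\ \|v\|_4^2\|u\|_4^2\bigr).
\end{equation}
Let $B$ be the real symmetric matrix with $u^*Bu=\sN(a,\hat u(u))^2$. Then
$\mathcal R_c=\{u:(a'u)^2>c\,u'Bu\}$, and membership in this set depends only
on $\Pi u$.

For $0<\omega\le\pi$ put $\phi_\omega=\Pi e_\omega/\|\Pi e_\omega\|$. Let
$\lambda_j=2\pi j/n$ be the Fourier frequencies, and let
$|\cdot|_{\mathbb T}$ denote the distance to $2\pi\mathbb Z$.

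\begin{lemma}\label{harm}
The following hold uniformly in $\omega,\omega'\in(0,\pi]$ and in $j$.
\begin{enumerate}
\item[(a)] $\|\Pi e_\omega\|\gtrsim\sqrt n\min(1,n\omega)^{k_F}$, and
$\|\sqrt n\phi_\omega-e_\omega\|_\infty+
\bigl|\|\Pi e_\omega\|^2/n-1\bigr|\lesssim1/(n\omega)$.
\item[(b)] The sequence $\sqrt n\,e^{-\iota\omega t}\phi_\omega(t)$ is bounded
and has increments $O(1/n)$.
\item[(c)] $|\phi_\omega^*\phi_{\omega'}|\lesssim(n|\omega-\omega'|)^{-1}$,
$|\phi_\omega'\phi_{\omega'}|\lesssim(n|\omega+\omega'|_{\mathbb T})^{-1}$,
and $n^{-1/2}|e_{\lambda_j}^*\phi_\omega|\lesssim
(n|\omega-\lambda_j|_{\mathbb T})^{-1}$.
\item[(d)] $\|V\phi_\omega-f(\omega)\phi_\omega\|\to0$.
\item[(e)] The set $\{\phi_\omega\}$ has an $n^{-5}$-net with $O(n^7)$ points.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
The space $\operatorname{span}(F)$ has an orthonormal basis of vectors
$n^{-1/2}P(t/n)$, where the polynomials $P$ have bounded coefficients. By
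summation by parts, $e_\omega-\Pi e_\omega$ is a polynomial in $t/n$ with
coefficients $O(1/(n\omega))$. This gives (a) and (b) when
$n\omega\ge\mu_0$, for a large constant $\mu_0$.

Now let $\mu=n\omega\le\mu_0$. Modulo $\operatorname{span}(F)$, the vector
$e_\omega$ equals $(\iota\mu)^{k_F}h_\mu(t/n)$, where
$h_\mu(s)=\sum_{j\ge k_F}(\iota\mu)^{j-k_F}s^j/j!$. The family
$\{h_\mu:0\le\mu\le\mu_0\}$ is compact in $C^1[0,1]$ and contains no
polynomial of degree less than $k_F$. So the projection by $\Pi$ of
$(h_\mu(t/n))_t$ has norm $\gtrsim\sqrt n$, bounded entries, and increments
$O(1/n)$. This gives (a) and (b) in the remaining range.

Part (c) follows from (b) by summation by parts. If $f$ is a trigonometric
polynomial, then $V$ is banded and (b) bounds the norm in (d) by
$O(n^{-1/2})$. The general case follows by approximating $f$ uniformly.

For (e), the real and imaginary parts of each coordinate of $\phi_\omega$ have
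the form $P_1/\sqrt{P_2}$, with trigonometric polynomials of degree at most
$n$. Such a function is constant or takes each value $O(n)$ times. Being
bounded by one, it has variation $O(n)$. So the curve
$\omega\mapsto\phi_\omega$ has length $O(n^2)$. $\blacksquare$

\medskip
The event $\|\tilde X\|\le n$ has probability tending to one. On it, the
linear and quadratic forms in the regressors that are bounded below are
Lipschitz in $\phi_\omega$, with constant $O(n^3)$. Bounds that are uniform in
one or two frequencies therefore follow from a union bound over the net in
(e). We call this the \emph{net argument}.

\begin{lemma}\label{denom}
Put $\kappa_n=\|W\|\log n/n$.
\begin{enumerate}
\item[(a)] $\sup_\omega|a'\phi_\omega|^2=O_P(\log n)$ and
$\sup_\omega\phi_\omega^*B\phi_\omega=O_P(1+\kappa_n)$.
\item[(b)] Under \eqref{weights},
$\sup_{\omega,\omega'}\bigl(|\phi_\omega^*(B-V)\phi_{\omega'}|+
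|\phi_\omega'(B-V)\phi_{\omega'}|\bigr)=o_P(1)$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
By \eqref{HW} and the net argument,
$\sup_\omega\|\tilde X'\phi_\omega\|^2=O_P(\log n)$. This gives the first
claim. Let $u$ range over the vectors $\phi_\omega+\theta\phi_{\omega'}$ and
$\bar\phi_\omega+\theta\phi_{\omega'}$ with $\theta^4=1$. Then $\Pi u=u$ and
$\|u\|_\infty\lesssim n^{-1/2}$. The vector
$u-\hat u(u)=\Pi\tilde X(\tilde X'\Pi\tilde X)^{-1}\tilde X'u$ has
$\ell^4$-norm $O_P(n^{-3/4}\sqrt{\log n})$, and $\|a\|_4=O_P(n^{1/4})$. By
\eqref{ax} and \eqref{Nbound}, uniformly in $u$,
\[
|(u^*Bu)^{1/2}-\sN(x,u)|\le\sN(a,u-\hat u(u))+\sN(a-x,u)=O_P(\sqrt{\kappa_n}).
\]
As a form in $x$, $\sN(x,u)^2$ has trace at most $4$ and norm
$\lesssim\|W\|/n$. By \eqref{HW} and the net argument, it differs from its
mean by $O_P(\sqrt{\kappa_n}+\kappa_n)$, uniformly in $u$.

The mean is $u^*(\tilde W\circ V)u$. Here $\tilde W=W$ for $T_w$, and
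$\tilde W=W\circ(1-|s-t|/n)_{s,t}$ for $T_E$. In both cases $\tilde W$ is
nonnegative definite with unit diagonal. So entrywise multiplication by
$\tilde W$ does not increase the operator norm, and (a) follows. Under
\eqref{weights}, $\|\tilde W\circ V-V\|\to0$ if $f$ is a trigonometric
polynomial. By the contraction property this extends to continuous $f$. Hence
$\sup_u|u^*(B-V)u|=o_P(1)$, and polarization gives (b). $\blacksquare$

\medskip
Next put
\[
d_j=n^{-1/2}x'e_{\lambda_j},\qquad
\tilde d_j=n^{-1/2}\sum_{t=1}^n\psi(\lambda_j)'\boldsymbol\epsilon_t\,
e^{\iota\lambda_jt},\qquad
\delta_n=\max_j\E|d_j-\tilde d_j|^2 .
\]
Then $\delta_n\to0$. This is clear for a finite filter and follows in general
by approximating $\psi$ uniformly. Choose $\ell=\ell_n\to\infty$ with
$\ell=o(\log n)$ and $\ell\delta_n\to0$.

Call an interval $J\subset[0,\pi]$ \emph{short} if its length is at most
$2\ell/n$. Call it \emph{inner} if, in addition,
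$J\subset[\ell/n,\pi-\ell/n]$. Put $f_J=\inf_Jf$. Let $P_J$ be the orthogonal
projection in $\mathbb C^n$ onto the span of those $e_{\lambda_j}$ for which
$\lambda_j$ is within distance $\ell/(2n)$ of $J$ on the circle. The short
intervals give $O(n\ell)$ distinct projections, each of rank $O(\ell)$.

\begin{lemma}\label{numer}
\begin{enumerate}
\item[(a)] $|a'\phi_\omega-x'P_J\phi_\omega|^2=o_P(\log n)$, uniformly over
short $J$ and $\omega\in J$.
\item[(b)] $|a'\phi_\omega|^2=o_P(\log n)$, uniformly over $\omega$ within
$2\ell/n$ of $0$ or $\pi$.
\item[(c)] $\|P_Jx\|^2\le(1+o_P(1))f_J\log n$, uniformly over inner $J$.
\item[(d)] For each fixed closed interval $\mathcal I\subset(0,\pi)$ of
positive length,
$\max_{\omega\in\mathcal I}|a'\phi_\omega|^2/(f(\omega)\log n)\to1$ in
probability.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:}
By Lemma~\ref{harm}(c), $\|(I-P_J)\phi_\omega\|^2\lesssim1/\ell$ for
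$\omega\in J$. So \eqref{HW}, \eqref{ax} and the net argument bound the
quantity in (a) by $O_P(1+\log n/\ell)$. Part (b) follows from (a), because
$\E\|P_Jx\|^2\lesssim\ell$ for each of the two intervals concerned.

For (c), note that $\|P_Jx\|^2$ is a sum of $O(\ell)$ terms $|d_j|^2$ with
$0<\lambda_j<\pi$ and $f(\lambda_j)=f_J+o(1)$. Sub-Gaussianity gives
$\max_j|d_j-\tilde d_j|^2=O_P(\delta_n\log n)$. Since $\ell\delta_n\to0$, we
may replace $d_j$ by $\tilde d_j$. Consider the real and imaginary parts of
\begin{equation}\label{std}
(2/f(\lambda_j))^{1/2}\,\tilde d_j,\qquad0<\lambda_j<\pi .
\end{equation}
They are uncorrelated, have variance one, and are linear in the innovations
with coefficients $O(n^{-1/2})$. A combination of $O(\ell)$ of them by a unit
vector has coefficients $O(\sqrt{\ell/n})$. Its cumulant generating function
is thus $(1+o(1))s^2/2$ for $s=O(\sqrt{\log n})$. For fixed $\eta\in(0,1)$ and
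large $n$, it therefore exceeds $(1+\eta)\sqrt{2\log n}$ with probability at
most $n^{-1-\eta}$. An $\eta$-net of the unit sphere has
$e^{O(\ell)}=n^{o(1)}$ points. Take a union bound over this net and over the
$O(n\ell)$ projections, and let $\eta\to0$. This gives (c).

The upper bound in (d) follows from (a) and (c). For the lower bound we use
Proposition 2.1 of Chernozhukov, Chetverikov and Kato (2017). Consider
$n^{-1/2}$ times a sum of $n$ independent centered vectors of dimension at
most $n$, with uniformly sub-Gaussian coordinates, and suppose that each
coordinate of the normalized sum has variance one. The proposition implies
that its law differs from the Gaussian law with the same covariance matrix by
$O((\log^7n/n)^{1/6})$, uniformly on rectangles.

Apply this to the real parts of \eqref{std} with $\lambda_j\in\mathcal I$.
Their number is of order $n$, and their Gaussian counterparts are independent.
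So their maximum is at least $(1-o_P(1))\sqrt{2\log n}$. Finally, since
$\Pi a=a$, \eqref{ax} gives
\begin{equation}\label{ad}
|a'\phi_{\lambda_j}|\ge n^{-1/2}|a'e_{\lambda_j}|\ge|d_j|-O_P(1)
\end{equation}
uniformly in $j$. $\blacksquare$

\section{Appendix: Proofs for Section \ref{magnitude}}\label{appC}

We begin with three facts. The first is the theorem of Bakirov and Sz\'ekely
(2006); see also Theorem 1 of Ibragimov and M\"uller (2010). If
$\alpha\le2\Phi(-\sqrt3)$, $d\ge2$, and $\xi_1,\dots,\xi_d$ are independent
centered normal variables with arbitrary variances, then
\begin{equation}\label{BS}
\Pr\Bigl(\bigl(\textstyle\sum_i\xi_i\bigr)^2>b_d(\alpha)\sum_i\xi_i^2\Bigr)
\le\alpha .
\end{equation}
Setting one variance to zero shows that $b_d(\alpha)$ is nondecreasing in $d$.
Hence $b_d(\alpha)\le z_\alpha^2$.

Second, let $D$ be a nonnegative quadratic form in a centered Gaussian vector,
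with $\E D>0$. Then
\begin{equation}\label{ball}
\Pr(D\le\eta\E D)\le e\,\E e^{-D/(\eta\E D)}\le e(1+2/\eta)^{-1/2}
\le2\sqrt\eta .
\end{equation}

Third, if the errors have spectral density $g$, then $\Pi\mathbf U$ is
distributed as a multiple of
\begin{equation}\label{spec}
u=\re\zeta,\qquad\zeta=\int_{(0,\pi]}\phi_\omega\,dZ(\omega).
\end{equation}
Here $Z$ is a circularly symmetric complex Gaussian random measure with
independent increments and $\E|dZ|^2=d\nu$. The probability measure $\nu$ has
density proportional to $g(\omega)\|\Pi e_\omega\|^2$. A measure $\nu$ with
$K$ atoms corresponds in the same way to a member of $\fC_K$.

\medskip\noindent\textbf{Proof of Theorem \ref{loglaw}:}
By passing to almost surely convergent subsequences, we may fix a sequence of
designs along which Lemmas \ref{denom}(b) and \ref{numer} hold with $o(\cdot)$
in place of $o_P(\cdot)$. [In Lemma~\ref{numer}(d), intervals with rational
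endpoints suffice.] Probabilities in the rest of this proof refer to the
errors.

\emph{Step 1: Lower bounds.} Fix $K$ disjoint closed intervals in $(0,\pi)$,
and let $\omega_1,\dots,\omega_K$ be the maximizers in Lemma~\ref{numer}(d).
Put $u=\re\sum_lf(\omega_l)^{-1/2}\phi_{\omega_l}Z_l$, with independent
standard complex normal $Z_l$. By Lemmas \ref{harm}(c),(d) and \ref{denom}(b),
$u'Bu=(1+o(1))\frac12\sum_l|Z_l|^2$. The phases of the numbers
$a'\phi_{\omega_l}$ can be absorbed into the $Z_l$. Hence
\[
\frac{T(u)}{\log n}\ \xrightarrow{d}\
\frac{2(\sum_l\re Z_l)^2}{\sum_l|Z_l|^2}.
\]
By rotation invariance, the limit has the law of
$(\sum_{i\le2K}\xi_i)^2/\sum_{i\le2K}\xi_i^2$ for standard normal $\xi$. This
law has a positive density on $(0,2K)$. With \eqref{KAR} we obtain the lower
bound in Part 2. Letting $K\to\infty$ gives the lower bound in Part 1, and
$K=1$ gives Part 3.

\emph{Step 2: A partition of the frequencies.} For the upper bounds, take any
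sequence of spectral densities $g=g_n$ and use \eqref{spec}. For Part 1 put
$\mathcal M=\emptyset$. For Part 2 let $\mathcal M$ be the set of local maxima
of $g$ in $(0,\pi)$, with $\mathcal M=\emptyset$ if $g$ is constant. In that
case $1/g$ is a polynomial of degree at most $p$ in $\cos\omega$, so
$|\mathcal M|\le\lfloor p/2\rfloor$.

Put $\rho=\sqrt\ell/n$. Cut $[0,\pi]$ at those points $(j+\vartheta)\ell/n$,
$j\in\mathbb Z$, that lie in $[\ell/n,\pi-\ell/n]$. If $\vartheta$ is uniform
on $[0,1]$, a given frequency is within $\rho$ of a cut with probability at
most $2/\sqrt\ell$. So we can choose $\vartheta$ such that the frequencies
within $\rho$ of a cut have $\nu$-measure $o(1)$ and include no point of
$\mathcal M$. Let $J_0$ be the union of the two end intervals, and let
$J_1,J_2,\dots$ be the other intervals, which are inner. The vectors
$\zeta_j=\int_{J_j}\phi_\omega\,dZ$ are independent.

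\emph{Step 3: The denominator.} Put $u_0=\re\zeta_0$ and
$D=u_0'Bu_0+\frac12\sum_{j\ge1}f_{J_j}\|\zeta_j\|^2$. Define two kernels that
vanish on $J_0\times J_0$ and are given elsewhere by
\[
k_1(\omega,\omega')=\phi_\omega^*B\phi_{\omega'}
-\sum_{j\ge1}\mathbf 1\{\omega,\omega'\in J_j\}\,f_{J_j}\,
\phi_\omega^*\phi_{\omega'},\qquad
k_2(\omega,\omega')=\phi_\omega'B\phi_{\omega'} .
\]
Since $2u'Bu=\zeta^*B\zeta+\re\zeta'B\zeta$, the difference $2(u'Bu-D)$ is the
sum of a Hermitian form in $Z$ with kernel $k_1$ and the real part of a
bilinear form with kernel $k_2$. The first has mean
$\int k_1(\omega,\omega)\,d\nu$ and variance $\iint|k_1|^2d\nu\,d\nu$. The
bilinear form has second absolute moment $2\iint|k_2|^2d\nu\,d\nu$.

Now apply Lemmas \ref{harm}(c),(d) and \ref{denom}(b). Outside
$J_0\times J_0$ we have $|\omega+\omega'|_{\mathbb T}\ge\ell/n$, so
$k_2=o(1)$ uniformly. The kernel $k_1$ is bounded. It is $o(1)$ uniformly,
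except where $\omega$ and $\omega'$ lie in different intervals and within
$\rho$ of each other. In that case $\omega$ is within $\rho$ of a cut, and
such frequencies have $\nu$-measure $o(1)$. Hence $u'Bu=D+o_P(1)$. Also
$\E D\ge\frac12\min f-o(1)$. By \eqref{ball},
\begin{equation}\label{D}
1/D=O_P(1),\qquad u'Bu=(1+o_P(1))D .
\end{equation}

\emph{Step 4: The numerator.} For Part 1 let $\mathcal J$ consist of all
indices $j\ge1$. For Part 2 let it consist of those $j\ge1$ for which $J_j$
meets $\mathcal M$. We claim that
\begin{equation}\label{num}
a'u=\sum_{j\in\mathcal J}\re(x'P_{J_j}\zeta_j)+o_P(\sqrt{\log n}).
\end{equation}
For Part 1 this follows by computing the variance of the remainder and using
Lemma~\ref{numer}(a),(b). For Part 2 we need in addition
$\int_O|a'\phi_\omega|^2d\nu=o(\log n)$, where $O$ is the union of the $J_j$
with $j\ge1$ and $j\notin\mathcal J$.

Let $\omega\in O$. No point of $\mathcal M$ is within $\rho$ of $\omega$.
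Hence $g\ge g(\omega)$ on at least one of the intervals
$[\omega-\rho,\omega]$ and $[\omega,\omega+\rho]$. By Lemma~\ref{harm}(a), the
density of $\nu$ at $\omega$ is therefore at most
$2\rho^{-1}\nu([\omega-\rho,\omega+\rho])$. Let $J$ range over the inner
intervals of length at most $2\rho$. Fubini's theorem and
Lemma~\ref{numer}(a) give
\[
\int_O|a'\phi_\omega|^2d\nu\le\frac2\rho\sup_J\int_J|a'\phi_\omega|^2d\omega
\le4\sup_J\|P_Jx\|^2\,
\Bigl\|\frac1\rho\int_J\phi_\omega\phi_\omega^*\,d\omega\Bigr\|_F+o(\log n).
\]
By Lemma~\ref{harm}(c), the square of the Frobenius norm is
\[
\rho^{-2}\iint_{J\times J}|\phi_\omega^*\phi_{\omega'}|^2d\omega\,d\omega'
\lesssim\frac1{n\rho}\to0 .
\]
Together with Lemma~\ref{numer}(c), this proves \eqref{num}.

\emph{Step 5: Conclusion.} For $j\in\mathcal J$ define real variables
$\xi_j,\xi_j'$ by
\[
x'P_{J_j}\zeta_j=\sqrt{\log n}\,(1+\iota)(\xi_j-\iota\xi_j').
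\]
By circular symmetry, all these variables are independent and centered normal.
Equation \eqref{num}, the Cauchy--Schwarz inequality and
Lemma~\ref{numer}(c) give
\[
\frac{a'u}{\sqrt{\log n}}=\sum_{j\in\mathcal J}(\xi_j+\xi_j')+o_P(1),\qquad
\sum_{j\in\mathcal J}(\xi_j^2+\xi_j'^2)
\le\sum_{j\in\mathcal J}\frac{\|P_{J_j}x\|^2\|\zeta_j\|^2}{2\log n}
\le(1+o(1))D .
\]
Let $b(\alpha)$ be the limit claimed in Part 1 or Part 2, and let
$c>b(\alpha)$. Choose $\alpha'<\alpha$ with $b(\alpha')<c$. Since
$b_{2|\mathcal J|}(\alpha')\le b(\alpha')$, \eqref{BS} and \eqref{D} yield
$\limsup\Pr(u\in\mathcal R_{c\log n})\le\alpha'$. The sequence $g_n$ was
arbitrary. So $c\log n$ controls size at level $\alpha$ for all large $n$.
$\blacksquare$

\medskip\noindent\textbf{Proof of Theorem \ref{bandwidth}:}
With one stochastic regressor we may rescale $x$ and $a$ so that $V-I$ is
nonnegative definite and $a=\Pi x$. Then
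\begin{equation}\label{resid}
\hat u(\phi_\omega)=\phi_\omega-a\,(a'\phi_\omega)/\|a\|^2 .
\end{equation}

\emph{Step 1: Reduction to one frequency.} Put
$\Gamma=\sup_\omega|a'\phi_\omega|^2/\phi_\omega^*B\phi_\omega$, with $0/0=0$.
In \eqref{spec} we have $\E(a'u)^2\le\Gamma\,\E u'Bu$, and a single cycle
brings the ratio of these means arbitrarily close to $\Gamma$. By \eqref{ball}
and Markov's inequality, each of the two forms lies between $\eta$ and
$1/\eta$ times its mean with probability at least $1-2\sqrt\eta-\eta$.
Choosing $\eta$ small in terms of $\alpha$ gives
\[
\Gamma\lesssim C(\alpha,\fC_1)\le C(\alpha,\CAR2)\le C(\alpha,\Call)
\lesssim\Gamma .
\]
It remains to find the order of $\Gamma$, and we may argue along subsequences.
Note that $\|W\|\le M$. If $M\log n/n\to0$, then Lemmas \ref{denom} and
\ref{numer}(d) give $\Gamma\asymp_P\log n$. So assume $M\gtrsim n/\log n$. We
must show that $\Gamma\asymp_Pn/M$ for $T_E$ and
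$\Gamma\asymp_P(M/n)\log^2n$ for $T_w$. With $v_{[s]}=\sum_{t\le s}v_t$, the
Bartlett weights satisfy
\begin{equation}\label{bart}
\|v\|_W^2=\frac1M\sum_{s\in\mathbb Z}|v_{[s+M]}-v_{[s]}|^2 .
\end{equation}

\emph{Step 2: The Eicker statistic.} The lower bound follows from Lemmas
\ref{denom}(a) and \ref{numer}(d). For the upper bound, \eqref{bart} and the
Cauchy--Schwarz inequality give $\|v\|_W^2\ge\frac M{2n}|\sum_tv_t|^2$. Hence
\[
\sN(a,\phi_\omega)^2\ge\frac M{2n^2}\sum_{|s|<n}|a'\phi_\omega^{(s)}|^2 .
\]
Let $h(s)=e^{-\iota\omega s}$ if $n\omega\ge1$. If $n\omega<1$, subtract from
this function its Taylor terms of degree less than $2k_F$. In both cases
$|h(s)|\le\min(1,n\omega)^{2k_F}$ for $|s|<n$. Since $\phi_\omega$ is
orthogonal to $F$, the Taylor terms contribute to
$\sum_sh(s)\phi_\omega^{(s)}$ only a polynomial in $t$ of degree less than
$k_F$. This polynomial is orthogonal to $a$. Therefore
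\[
\sum_{|s|<n}h(s)\,a'\phi_\omega^{(s)}=(a'e_\omega)(e_\omega^*\phi_\omega)
=\|\Pi e_\omega\|^2\,a'\phi_\omega .
\]
The Cauchy--Schwarz inequality and Lemma~\ref{harm}(a) now give
$\sum_s|a'\phi_\omega^{(s)}|^2\gtrsim n|a'\phi_\omega|^2$. Thus
$\sN(a,\phi_\omega)^2\gtrsim(M/n)|a'\phi_\omega|^2$.

To account for the second term in \eqref{resid}, use Parseval's identity and
Lemma~\ref{denom}(a):
\[
\sN(a,a)^2=\frac1n\sum_sw(s,n)(a'a^{(s)})^2
\le\frac{\|a\|^2}n\sup_\omega|a'e_\omega|^2=O_P(n\log n).
\]
That term thus has squared seminorm $O_P(\log n/n)|a'\phi_\omega|^2$, which is
$o_P(M/n)|a'\phi_\omega|^2$. Hence $\Gamma=O_P(n/M)$.

\emph{Step 3: The Newey--West denominator.} Let $v^c$ denote $v$ minus its
mean. The vector $x\circ x$ has constant mean and covariance matrix
$2V\circ V$, which has bounded norm. Moreover, $a-x$ is a polynomial in $t/n$
with coefficients $O_P(n^{-1/2})$, so $\|a\circ a-x\circ x\|=O_P(1)$. It
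follows that $\|(a\circ a)^c\|_W=O_P(\sqrt n)$. The entries of
$a\circ\hat u(\phi_\omega)$ sum to zero. By \eqref{resid} and
Lemma~\ref{denom}(a), uniformly in $\omega$,
\begin{equation}\label{NW}
(\phi_\omega^*B\phi_\omega)^{1/2}=\|(a\circ\phi_\omega)^c\|_W
+O_P(\sqrt{\log n/n}).
\end{equation}

\emph{Step 4: Upper bound for $T_w$.} We show that there are constants
$m_0,c_1>0$ such that, for every $\omega$ and every integer $m$ with
$m_0n/M\le m\le\log^2n$,
\begin{equation}\label{small}
\Pr\bigl(\|(a\circ\phi_\omega)^c\|_W^2\le c_1n/(Mm)\bigr)\le e^{-m/16}.
\end{equation}
By Lemma~\ref{harm}(b), $|\phi_\omega(t)|^2\ge1/(4n)$ on an interval of length
$\gtrsim n$. Divide this interval into consecutive stretches of length $M$,
the last possibly shorter. Keep the first, third, fifth, and so on. No two
kept points are at distance exactly $M$. If $c_2$ is small and $m_0$ is large,
the kept stretches contain $m+k_F$ disjoint blocks of length $2b$, where
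$b=\lfloor c_2n/m\rfloor$.

Consider the complex vectors $v$ that vanish outside the blocks and, within
each block, take one value on the first half and its negative on the second
half. Their partial sums vanish outside the blocks. Hence $v^c=v$, and
\eqref{bart} gives
\[
\|v\|_W^2=\frac2M\sum_s|v_{[s]}|^2\ge\frac{2b^2}{3M}\|v\|^2 .
\]
Write $v=y\circ\phi_\omega$, with $y$ supported in the blocks. Then
$\|y\|^2\le4n\|v\|^2$. Imposing $F'y=0$ leaves a space of dimension at least
$m$. So the Hermitian form $y^*Hy=\|(\Pi y\circ\phi_\omega)^c\|_W^2$ has $m$
eigenvalues $\gtrsim n/(Mm^2)$. The same is true of $\re H=(H+\bar H)/2$, and
hence of $V^{1/2}(\re H)V^{1/2}$. Thus $x'Hx$ stochastically dominates a
constant multiple of $n\chi^2_m/(Mm^2)$. Since
$\Pr(\chi_m^2\le m/2)\le e^{-m/16}$, \eqref{small} follows.

Now let $m$ be a large multiple of $\log n$. The net argument, \eqref{NW} and
Lemma~\ref{denom}(a) give $\Gamma=O_P((M/n)\log^2n)$.

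\emph{Step 5: Lower bound for $T_w$.} Consider Fourier frequencies
$\omega=\lambda_l\in[\pi/3,2\pi/3]$. In \eqref{NW} we may replace
$a\circ\phi_\omega$ by $v=n^{-1/2}x\circ e_\omega$. Indeed,
$\|a\circ(\phi_\omega-n^{-1/2}e_\omega)\|=O_P(1/n)$ by Lemma~\ref{harm}(a).
And the partial sums of $n^{-1/2}(a-x)\circ e_\omega$ are $O_P(1/n)$ by
summation by parts, so \eqref{bart} applies to this term.

Let $j$ run through the nonzero integers in $(-n/2,n/2]$. Put
$h_j=1/(n(e^{\iota\lambda_j}-1))$, so that $|h_j|\le1/(4|j|)$. Fourier
inversion gives $v^c_{[s]}=\sum_jh_jd_{l+j}(1-e^{-\iota\lambda_js})$ for
$1\le s\le n$. By \eqref{bart},
\begin{equation}\label{Lam}
\|v^c\|_W^2\le\frac{4n}M\Lambda_l^2,\qquad
\Lambda_l^2=\sum_j|h_jd_{l+j}|^2+\Bigl|\sum_jh_jd_{l+j}\Bigr|^2 .
\end{equation}
Put $m=\lfloor\eta\log n\rfloor$, with $\eta>0$ to be chosen. We shall find
$l$ with $|d_l|^2\ge m$ and $\Lambda_l^2\lesssim1/m$.

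Take a set $\mathcal L$ of $\gtrsim\sqrt n$ indices in the above range, with
spacing at least $\sqrt n$. Decompose $x=x^0+x^1$ into independent centered
Gaussian vectors. Here $x^1$ is standard normal on the real span of the sines
and cosines at the frequencies $\lambda_{l+j}$ with $l\in\mathcal L$ and
$|j|\le m$. This is possible because $V-I$ is nonnegative definite. Write
$d_j=d_j^0+d_j^1$ accordingly. The variables $d^1_{l+j}$ with
$l\in\mathcal L$ and $|j|\le m$ are independent standard complex normal.

The quantity $\Lambda_l$ is a seminorm in $(d_{l+j})_j$, and we bound three
contributions to it. The first comes from the $d^1_{l+j}$ with $|j|>m$. These
vanish unless $|j|\ge\sqrt n/2$. So the square of this contribution has mean
$O(n^{-1/2})$. By Gaussian tail bounds it is $O_P(n^{-1/2}\log n)$, uniformly
in $l$.

The second comes from the $d^0_{l+j}$ with $|j|>m$, and its square has mean
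$O(1/m)$. Call $l$ \emph{good} if this square is at most $c_3/m$ and, in
addition, $\sum_{|j|\le m}|d^0_{l+j}|^2\le c_3m$. By Markov's inequality, at
least half of $\mathcal L$ is good with probability $1-O(1/c_3)$. The implied
constant does not depend on $\eta$.

The third comes from $y=(d_{l+j})_{|j|\le m}$. Its square is at most $2/m$ if
$y$ lies in the symmetric set
\[
\mathcal A=\Bigl\{y:\ |y_0|^2\ge m,\quad|y_j|\le\frac{|j|}m\ \ (j\ne0),\quad
\Bigl|\sum_{j\ne0}h_jy_j\Bigr|^2\le\frac1m\Bigr\}.
\]
Let $y$ be standard complex normal. The first two conditions then hold with
probability at least $e^{-m}\prod_{j=1}^m(j^2/(2m^2))^2\ge e^{-5m}4^{-m}$.
Given them, the sum in the last condition is centered with variance at most
$1/(8m)$. Hence $\Pr(y\in\mathcal A)\ge e^{-7m}$. Shifting the mean by $\mu$
multiplies the probability of a symmetric set by at least $e^{-\|\mu\|^2}$.

Given $x^0$, the events $\{(d_{l+j})_{|j|\le m}\in\mathcal A\}$ for good $l$
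are therefore independent, each with probability at least $e^{-(7+c_3)m}$. For
$\eta=1/(4(7+c_3))$ this is at least $n^{-1/4}$. So with probability
$1-O(1/c_3)-o(1)$, some $l$ has $|d_l|^2\ge m$ and $\Lambda_l^2\lesssim1/m$.
By \eqref{ad}, \eqref{NW} and \eqref{Lam} we then have
$\Gamma\gtrsim Mm^2/n$. As $c_3$ can be taken arbitrarily large, the proof is
complete. $\blacksquare$

\medskip\noindent\textbf{Proof of Corollary \ref{power}:}
We have $A'\mathbf Y-r=\Delta_n+O_P(n^{-1/2})$ and
$\hat\Omega=n^{-2}\mathbf U'B\mathbf U$. By \eqref{ball} and Markov's
inequality, $\mathbf U'B\mathbf U\asymp_P\tr B$. Since $\rho_n\gtrsim1$, all
claims follow once we show that $\tr B\asymp_Pn$.

The space $\operatorname{span}(X)$ has an orthonormal basis $p_1,\dots,p_k$
with $\|p_i\|_4=O_P(n^{-1/4})$, and
$\tr B=\|a\|^2-\sum_i\sN(a,p_i)^2$. This gives the upper bound. By
\eqref{Nbound} it also gives the lower bound if $\|W\|=o(n)$.

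Arguing along subsequences, we are left with the case $M\asymp n$ of
Theorem~\ref{bandwidth}. Use
$\tr B=n^{-1}\sum_{j=1}^ne_{\lambda_j}^*Be_{\lambda_j}$. For $T_E$ this is at
least $\|a\|^2/\Gamma$, and $\Gamma=O_P(1)$. For $T_w$, apply \eqref{small}
with a large fixed $m$, together with \eqref{NW}. With probability at least
$1-2e^{-m/16}-o(1)$, half of the Fourier frequencies in $[\pi/3,2\pi/3]$ have
$\phi_\omega^*B\phi_\omega\gtrsim1/m$. On this event $\tr B\gtrsim n/m$.
$\blacksquare$

\end{document}
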